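\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kh}{\widehat{\kappa}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{On the Super-Additivity of Quantile Contributions:
A Counterexample and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Taleb and Douady asserts that the expected top share of a
pooled sample is at least a weighted average of the expected top shares of
its parts. In the stated generality the theorem is false, even for
identically distributed observations with a density and a power law tail
of any prescribed exponent. We give a two-paragraph proof of both of its
inequalities for Pareto sub-samples with arbitrary sizes, scales and
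exponents, and for mixtures over the exponent. A second argument covers
lognormal, Lomax and Fr\'echet data, among others. It also shows that the
theorem holds for all positive distributions when the empirical quantile
is replaced by a fixed threshold.
\end{abstract}

\section{Introduction}

Since Pareto, concentration has been summarized by the share of a total
that belongs to the largest few. Taleb and Douady \cite{TD} drew attention
to how poorly a sample measures this share. In their simulations of a
Pareto law with exponent $1.1$, the top percent holds $66\%$ of the total,
while samples of a thousand observations report $41\%$ on average.

Fix $q\in(0,1)$. For a positive, atomless variable $X$ with finite mean,
the \emph{quantile contribution} is
\[
\kappa_q=\frac{\E[X\ind_{X>h(q)}]}{\E[X]},
\qquad\text{where } \PP(X>h(q))=q .
\]
For a sample $N$ of $n$ positive values, let $S$ be their sum and $A$ the
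sum of the $\lfloor qn\rfloor$ largest. The usual estimator
is\footnote{The introduction of \cite{TD} defines $A$ through exceedances
of the empirical quantile, while the proof there uses the largest values.
The two definitions agree almost surely for atomless laws.}
\[
\kh_q(N)=A/S .
\]

Split $N$ into sub-samples $N_1,\dots,N_m$ of sizes $n_1,\dots,n_m$, and
define $S_i$ and $A_i$ from $N_i$ in the same way. Throughout, as in the
proof in \cite{TD}, the observations are positive and independent, and
they are identically distributed within each sub-sample. Theorem~1 of
\cite{TD} asserts that
\begin{equation}\label{eq:one}
\E[\kh_q(N)]\ \ge\ \sum_{i=1}^m \E\Big[\frac{S_i}{S}\Big]\,\E[\kh_q(N_i)],
\end{equation}
and, when all the sub-samples have the same law, that
\begin{equation}\label{eq:two}
\E[\kh_q(N)]\ \ge\ \sum_{i=1}^m \frac{n_i}{n}\,\E[\kh_q(N_i)] .
\end{equation}
Whenever we refer to \eqref{eq:two}, a common law is understood.

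\emph{This statement cannot be proved at full strength, because both
inequalities are false.} Section~\ref{sec:counter} gives counterexamples
and locates the gap in the original argument. One must therefore restrict
the laws or change the estimator. Section~\ref{sec:main} contains the short
proof, for a class that includes all Pareto laws.
Section~\ref{sec:frozen} enlarges the class, and removes every restriction
on the laws for the fixed-threshold estimator, which is also studied in
\cite{TD}. We know of no earlier correction of the theorem, and of no
argument for it other than the one in \cite{TD}, an article reproduced in
\cite{Taleb}.

\section{A Pareto Tail Is Not Enough}\label{sec:counter}

An unusually small observation lowers the total and so raises the top
share. This effect is stronger in small samples, and it can reverse
\eqref{eq:two}.

\begin{proposition}\label{prop:counter}
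Let $\alpha>0$ and $m\ge2$, and let $qn_1,\dots,qn_m$ be positive
integers. There is a positive variable $Y$ with a density, bounded away
from $0$ and with $\PP(Y>x)\sim Cx^{-\alpha}$ for some $C>0$, whose
i.i.d.\ samples satisfy
\begin{equation}\label{eq:reverse}
\E[\kh_q(N)]<\min_i \E[\kh_q(N_i)] .
\end{equation}
If $\alpha>1$, we can also have $\E[\kh_q(N)]>\kappa_q$.
\end{proposition}

The weights in \eqref{eq:one} and in \eqref{eq:two} sum to one, so
\eqref{eq:reverse} contradicts both.

\begin{proof}
First let $X$ equal $1$ with probability $p$ and $2$ otherwise. Take a
sample of size $\ell\in\{n_1,\dots,n_m,n\}$. If it contains no $1$, its top
share is $q$. If it contains exactly one, its top share is
$2q\ell/(2\ell-1)=q+q/(2\ell-1)$. The remaining cases have probability
$O(p^2)$, so the expected top share is
\[
q+\frac{\ell}{2\ell-1}\,qp+O(p^2)\qquad(p\to0).
\]
The factor $\ell/(2\ell-1)$ decreases strictly in $\ell$ and exceeds $1/2$.
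We can therefore fix $p>0$ so small that \eqref{eq:reverse} holds for $X$
and that $\E[\kh_q(N)]$ exceeds $2q/(2-p)=q+qp/2+O(p^2)$.

Now put $Y=X+\delta W$, where $W$ is independent of $X$ and
$\PP(W>w)=w^{-\alpha}$ for $w\ge1$. Then $Y\ge1$ has a density and
$\PP(Y>x)\sim\delta^\alpha x^{-\alpha}$. Since $\kh_q$ is a bounded
continuous function of the observations, both strict inequalities persist
for small $\delta>0$, by dominated convergence. Finally, for $\alpha>1$,
the quantile contribution of $Y$ is at most $(2q+\delta\E[W])/(2-p)$,
which tends to $2q/(2-p)$ as $\delta\to0$.
\end{proof}

For a numerical instance of the two-point law, take $q=1/2$, $n_1=n_2=2$
and $p=1/10$. Each half has expected top share
$0.82\cdot\frac12+0.18\cdot\frac23=0.53$, whereas the pooled sample has
\[
0.6562\cdot\tfrac12+0.2916\cdot\tfrac47+0.0486\cdot\tfrac23
+0.0036\cdot\tfrac35<0.5293 .
\]

The argument in \cite{TD} needs $S_i/S$ and $\kh_q(N_i)$ to have
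nonnegative covariance. It proves this conditionally on the cut-off, the
sum below the cut-off and the sum of the other sub-sample, and then drops
the conditioning. That step omits the covariance of the two conditional
means. The omitted term can be negative, since a larger sum below the
cut-off raises $S_i/S$ and lowers $\kh_q(N_i)$.

\section{Aggregating Pareto and Mixed Pareto Samples}\label{sec:main}

The remedy is to describe a sub-sample by independent coordinates, each of
which moves the total and the top share in the same direction. For a Pareto
law these are the ratios of consecutive order statistics.

Call a law \emph{log-log convex} if it is the law of $X=e^{g(Z)}$, where
$Z$ is standard exponential and $g:[0,\infty)\to\mathbb{R}$ is strictly
increasing and convex. Since $\log\PP(X>e^z)=-g^{-1}(z)$ for $z\ge g(0)$,
this says that the survival function is convex on a log-log plot from
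$x_{\min}=e^{g(0)}$ onward. A Pareto law has the affine function
$g(z)=\log x_{\min}+z/\alpha$. A mixture over the exponent,
\[
\PP(X>x)=\sum_j\omega_j\,(x/x_{\min})^{-\alpha_j},\qquad x\ge x_{\min},
\]
also qualifies, because a sum of exponentials is log-convex.

We use two textbook facts.
\begin{itemize}
\item \emph{R\'enyi's representation} \cite{Renyi}. The increasing order
statistics of an i.i.d.\ exponential sample are the partial sums
$D_1+\dots+D_j$ of independent positive variables. This is the lack of
memory of the exponential law.
\item \emph{Harris's inequality} \cite{Harris,EPW}. If $U$ and $V$ are
bounded, coordinatewise nondecreasing functions of finitely many
independent real variables, then
$\E[UV]\ge\E[U]\,\E[V]$.\footnote{For one variable this is Chebyshev's
inequality: expand $\E[(U-U')(V-V')]\ge0$, where $(U',V')$ is an
independent copy. The general case follows by integrating out one variable
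at a time, which preserves monotonicity in the others.}
\end{itemize}

\begin{theorem}\label{thm:main}
If the law of each sub-sample is log-log convex, then \eqref{eq:one} and
\eqref{eq:two} hold for all $q$, $m$ and $n_1,\dots,n_m$.
\end{theorem}

In particular, the theorem applies to Pareto populations with different
exponents and scales, which is the use made of \eqref{eq:one} in
\cite[Sec.~IV]{TD}. The means may be infinite, and the numbers $qn_i$ need
not be integers.

\begin{proof}
\emph{One sub-sample.} Write $N_i$ in increasing order as
$X_{(j)}=e^{g(D_1+\dots+D_j)}$, with independent $D_j$. Since $g$ is
increasing and convex, raising any one of $D_1,\dots,D_{n_i}$ multiplies
the $X_{(j)}$ by factors $1\le c_1\le\dots\le c_{n_i}$. Hence $S_i$ does
not decrease. Neither does $A_i/S_i$, because the terms of $A_i$ receive
the largest factors. Harris's inequality gives, for every constant $b\ge0$,
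\begin{equation}\label{eq:key}
\E\Big[\frac{A_i}{S_i+b}\Big]\ \ge\
\E\Big[\frac{S_i}{S_i+b}\Big]\,\E\Big[\frac{A_i}{S_i}\Big].
\end{equation}

\emph{Pooling.} The sums $A_i$ together contain
$\sum_i\lfloor qn_i\rfloor\le\lfloor qn\rfloor$ observations, so
$A\ge\sum_iA_i$. The variable $S-S_i$ is independent of $N_i$. Integrating
\eqref{eq:key} in $b$ against its law, we get
\[
\E\Big[\frac AS\Big]\ge\sum_i\E\Big[\frac{A_i}{S}\Big]
\ge\sum_i\E\Big[\frac{S_i}{S}\Big]\,\E\Big[\frac{A_i}{S_i}\Big],
\]
which is \eqref{eq:one}. Under a common law $\E[S_i/S]=n_i/n$ by symmetry,
and \eqref{eq:two} follows.
\end{proof}

The ideas in the pooling step are those of \cite{TD}, applied here to all
$m$ parts at once. The first step replaces the cut-off, the conditional
laws and the multiple integral used there. Log-log convexity says that
$\log X$ has a decreasing failure rate, and positive dependence of spacings
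under conditions of this kind is classical; see \cite{KD,KK}. What we add
is the observation that the total and the top share are both monotone in
these spacings.

\section{Frozen Thresholds and Other Distributions}\label{sec:frozen}

For a fixed threshold $h$, Taleb and Douady also consider
\[
\kh_h(N)=\frac1S\sum_{j=1}^n X_j\ind_{X_j>h},\qquad
\kappa_h=\frac{\E[X\ind_{X>h}]}{\E[X]} .
\]
One argument handles this estimator for all laws, and $\kh_q$ for a second
class of laws.

\begin{theorem}\label{thm:tilt}
\emph{(a)} With $\kh_h$ in place of $\kh_q$, inequalities \eqref{eq:one}
and \eqref{eq:two} hold for arbitrary laws on $(0,\infty)$.

\emph{(b)} They hold for $\kh_q$ if the law of each sub-sample either is
log-log convex or has a density $f$ of the following kind: $f$ is positive
and $C^2$ on some $(a,\infty)$ with $a\ge0$, it vanishes elsewhere, and
\[
\chi(x)=x^2(\log f)''(x)\ \text{ is nondecreasing on }(a,\infty).
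\]
\end{theorem}

Table~\ref{tab:chi} lists some densities covered by (b). Their left
truncations are covered as well.

\begin{table}[h]
\centering
\caption{Densities With Nondecreasing $\chi$
($\alpha,\beta,\lambda,\sigma,k>0$)}
\label{tab:chi}
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|ll}
Law & $f(x)$, up to scaling & $\chi(x)$\\ \hline
Pareto & $x^{-\alpha-1}\ind_{x>1}$ & $\alpha+1$\\
Lomax & $(1+x)^{-\alpha-1}$ & $(\alpha+1)x^2/(1+x)^2$\\
Lognormal & $x^{-1}e^{-(\log x)^2/(2\sigma^2)}$ & $1+(\log x-1)/\sigma^2$\\
Fr\'echet, L\'evy & $x^{-\alpha-1}e^{-\lambda x^{-\beta}}$
  & $\alpha+1-\lambda\beta(\beta+1)x^{-\beta}$\\
Gamma & $x^{k-1}e^{-x}$ & $1-k$
\end{tabular}
\end{table}

The proof writes a ratio as a Laplace integral over exponentially tilted
laws. This device is known: see \cite{FJT,BCP}, the general formula of Zou,
Yao and de la Pe\~na \cite{ZYP}, and its use for rank-based inequality
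indices by Vila and Saulo \cite{VS}. Those works use it to compute moments
and biases, whereas we need only a monotonicity in the tilt. The crossing
argument in (b) is that of Karlin and Novikoff \cite{KN}.

\begin{proof}
In case (a), let $A$ and $A_i$ denote the sums of the observations above
$h$, so that $A=\sum_iA_i$. In both cases the pooling step reduces the
claim to \eqref{eq:key}, which we already have for log-log convex laws.
For $t>0$ put
\[
r(t)=\frac{\E[A_ie^{-tS_i}]}{\E[S_ie^{-tS_i}]},\qquad
\nu(dt)=\E[S_ie^{-tS_i}]\,dt .
\]
By Tonelli's theorem and $1/x=\int_0^\infty e^{-tx}dt$, the measure $\nu$
is a probability on $(0,\infty)$, and \eqref{eq:key} reads
\[
\int e^{-bt}r(t)\,\nu(dt)\ \ge\ \int e^{-bt}\,\nu(dt)\int r(t)\,\nu(dt).
\]
By Chebyshev's inequality it suffices to show that $r$ is nonincreasing.
Let $X$ have the law $F$ of the sub-sample. Under the normalized weight
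$e^{-tS_i}$ the observations remain i.i.d., with law
$F_t(dx)\propto e^{-tx}F(dx)$. Writing $\E_t$ for this expectation and
$\mu_t=\E_t[X]$, we have $r(t)=\E_t[A_i]/(n_i\mu_t)$.

(a) If $\PP(X>h)$ is $0$ or $1$, then $r$ is constant. Otherwise
\begin{equation}\label{eq:odds}
\frac{r(t)}{1-r(t)}=
\frac{\E[X\ind_{X>h}\,e^{-t(X-h)}]}{\E[X\ind_{X\le h}\,e^{t(h-X)}]} .
\end{equation}
The numerator decreases strictly and the denominator does not decrease, so
$r$ decreases strictly.

(b) Let $p_t(y)\propto f(\mu_ty)e^{-t\mu_ty}$ be the density of $X/\mu_t$
under $F_t$. It has mean one, and by homogeneity $n_ir(t)$ is the mean of
$A_i$ for a sample drawn from $p_t$. Fix $0<s<t$. Then $\mu_t\le\mu_s$,
since the derivative of $\mu_t$ is minus the variance of $F_t$. The density
$p_t$ vanishes for $y\le a/\mu_t$. For larger $y$ both densities are
positive, and
\[
\Big(\log\frac{p_t}{p_s}\Big)''(y)
=\frac{\chi(\mu_ty)-\chi(\mu_sy)}{y^2}\le0 .
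\]
So $\{p_t>p_s\}$ is an interval $(u,v)$. If it is empty, then $p_t=p_s$
almost everywhere and $r(t)=r(s)$. Otherwise, note that $p_t-p_s$
integrates every affine function to zero. This forces $v<\infty$, since
$v=\infty$ would give $\int(y-u)(p_t-p_s)\,dy>0$.

Let $\varphi$ be convex and Lipschitz on $[0,\infty)$, and let $L$ be the
affine function that agrees with it at $u$ and $v$. Then $\varphi\le L$ on
$(u,v)$ and $\varphi\ge L$ elsewhere, so
\[
\int\varphi\,(p_t-p_s)\,dy=\int(\varphi-L)(p_t-p_s)\,dy\le0 .
\]
As a maximum of finitely many subset sums, $A_i$ is convex and Lipschitz in
each observation. Replacing $p_s$ by $p_t$ for one observation at a time
therefore gives $r(t)\le r(s)$.
\end{proof}

\section{The Total Sum and the Sign of the Bias}

In \cite{TD}, the downward bias of the estimator and its positive
correlation with the total are derived from the aggregation theorem.
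Proposition~\ref{prop:counter} shows that the bias of $\kh_q$ can be
upward. Under our hypotheses both conclusions follow from \eqref{eq:key}.

\begin{corollary}
Let $N$ be an i.i.d.\ sample from a law with finite mean. If the law
satisfies the hypothesis of Theorem~\ref{thm:tilt}(b), then
\[
\operatorname{Cov}(S,\kh_q(N))\ge0
\quad\text{and}\quad \E[\kh_q(N)]<\kappa_q .
\]
Without that hypothesis, $\E[\kh_h(N)]<\kappa_h$ whenever $0<\PP(X>h)<1$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:key} to the whole sample, multiply by $b$ and let
$b\to\infty$. Monotone convergence gives $\E[A]\ge\E[S]\,\E[\kh_q(N)]$,
which is the covariance inequality. Next,
\[
A\le qn\,h(q)+\sum_{j=1}^n\big(X_j-h(q)\big)^+ ,
\]
and this is strict when all $X_j<h(q)$, an event of positive probability.
The right side has mean $\kappa_q\E[S]$, so
$\E[\kh_q(N)]\le\E[A]/\E[S]<\kappa_q$.

For the fixed threshold, the finite mean makes \eqref{eq:odds} valid at
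$t=0$ as well. Hence $\E[\kh_h(N)]=\int r\,d\nu<r(0)=\kappa_h$.
\end{proof}

The strong law of large numbers gives $\kh_h(N)\to\kappa_h$ almost surely.
Together with the last assertion, this recovers Theorem~2 of \cite{TD} for
a fixed threshold with $0<\PP(X>h)<1$.\footnote{We recall that Arnold and
Villase\~nor have studied the sign of the bias of sample Lorenz curves. We
have not compared their results with this corollary and claim no priority
for it.}

\section{Conclusion and Proper Scope of Super-Additivity}

With the realized weights, super-additivity holds for all positive data. As
observed in \cite{TD}, the bound $A\ge\sum_iA_i$ says that
\[
\kh_q(N)\ \ge\ \sum_{i=1}^m\frac{S_i}{S}\,\kh_q(N_i).
\]
Taking the expectations of the weights and of the shares separately is
always legitimate for a fixed threshold. For an empirical quantile it
depends on the body of the distribution, and no value of the tail exponent
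guarantees it. It is legitimate for Pareto laws, their mixtures over the
exponent, and lognormal laws.

Our conditions are sufficient, and we do not claim that they are necessary.
In particular, we have not settled \eqref{eq:one} for all positive stable,
Dagum or Singh--Maddala laws.

\begin{thebibliography}{12}

\bibitem{TD}
N.~N. Taleb and R.~Douady, ``On the super-additivity and estimation biases
of quantile contributions,'' \emph{Physica A}, vol.~429, pp.~252--260,
2015. Numbering follows arXiv:1405.1791, version dated Nov.~11, 2014.

\bibitem{Taleb}
N.~N. Taleb, \emph{Statistical Consequences of Fat Tails}, 2020,
arXiv:2001.10488.

\bibitem{Renyi}
A.~R\'enyi, ``On the theory of order statistics,'' \emph{Acta Math. Acad.
Sci. Hungar.}, vol.~4, pp.~191--231, 1953.

\bibitem{Harris}
T.~E. Harris, ``A lower bound for the critical probability in a certain
percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56,
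pp.~13--20, 1960.

\bibitem{EPW}
J.~D. Esary, F.~Proschan, and D.~W. Walkup, ``Association of random
variables, with applications,'' \emph{Ann. Math. Statist.}, vol.~38,
pp.~1466--1474, 1967.

\bibitem{KD}
S.~H. Kim and H.~A. David, ``On the dependence structure of order
statistics and concomitants of order statistics,'' \emph{J. Statist. Plann.
Inference}, vol.~24, pp.~363--368, 1990.

\bibitem{KK}
B.-E. Khaledi and S.~Kochar, ``Dependence among spacings,'' \emph{Probab.
Engrg. Inform. Sci.}, vol.~14, pp.~461--472, 2000.

\bibitem{FJT}
A.~Fuchs, A.~Joffe, and J.~Teugels, ``Expectation of the ratio of the sum
of squares to the square of the sum: exact and asymptotic results,''
\emph{Theory Probab. Appl.}, vol.~46, pp.~243--255, 2002.

\bibitem{BCP}
M.~Brown, J.~E. Cohen, and V.~H. de~la Pe\~na, ``Taylor's law, via ratios,
for some distributions with infinite mean,'' \emph{J. Appl. Probab.},
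vol.~54, pp.~657--669, 2017.

\bibitem{ZYP}
H.~Zou, H.~Yao, and V.~H. de~la Pe\~na, ``A scalable formula for the
moments of a family of self-normalized statistics,'' 2025,
arXiv:2509.14428.

\bibitem{VS}
R.~Vila and H.~Saulo, ``Bias analysis of a linear order-statistic
inequality index estimator: Unbiasedness under gamma populations,'' 2026,
arXiv:2602.14861.

\bibitem{KN}
S.~Karlin and A.~Novikoff, ``Generalized convex inequalities,''
\emph{Pacific J. Math.}, vol.~13, pp.~1251--1279, 1963.

\end{thebibliography}

\end{document}
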